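\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{\bf A Sharp Trace-Class Threshold for Linear Convergence of Inexact DC Algorithms in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
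\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Khanh, Khoa, Mordukhovich, Tran, and Vo obtained rates for the objective values of an inexact adaptive difference-of-convex algorithm (I-ADCA) in Hilbert spaces. They assume a Polyak-\L ojasiewicz inequality, smoothness of one component, and compactness of the iterates. We determine when all three assumptions can be dropped for almost every problem. Let $g$ be strongly convex, and let $h$ be convex and Lipschitz on bounded sets for the norm $\|Q\cdot\|$, where $Q$ is a positive compact operator. If $Q$ has finite trace, then for almost every Gaussian translation of $h$, all bounded sequences generated by I-ADCA converge strongly and linearly. If the trace is infinite, then no probability measure has this property, and convergence can almost surely be arbitrarily slow. The proof rests on a Sard theorem for reflected proximal mappings in infinite dimensions. For an individual problem, we also show that the known rates need neither Lipschitz continuity of the objective nor knowledge of the exponent $\theta$, and we obtain the sharp superlinear order $2-2\theta$ for $\theta<1/2$.\\[3pt]
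{\bf Keywords.} inexact DC algorithm, linear convergence, Polyak-\L ojasiewicz conditions, Sard theorem, Gaussian measures, trace-class operators\\[3pt]
{\bf Mathematics Subject Classification (2020).} 90C26, 49J52, 65K10, 28C20}
\end{quote}

\section{Introduction}

The {\em difference-of-convex algorithm} (DCA) of Pham Dinh and Le Thi \cite{DCA} minimizes $f=g-h$, with $g$ and $h$ convex, by linearizing $h$ and solving the resulting convex problem. Its convergence rates are usually derived from inequalities of the {\em Polyak-\L ojasiewicz} (PL) type. In finite dimensions, such an inequality is imposed on $f$ when one component has a Lipschitz gradient \cite{LHP18,AV,BMMN}. When neither does, it is imposed on a primal-dual potential \cite{BB,LPT} or on the pieces of $f$ \cite{LHP26}. In function spaces there is the further obstacle that bounded sequences need not have strong cluster points; see \cite{DW}.

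Khanh, Khoa, Mordukhovich, Tran, and Vo \cite{K} introduced the {\em inexact adaptive DCA} (I-ADCA) in Hilbert spaces. It permits approximate subgradients, approximate subproblem solutions, and any extrapolation that does not increase $f$. Their main result \cite[Theorem~4.4]{K} gives finite, linear, or sublinear convergence of the values according to the PL exponent $\theta$. It requires the PL property, a component of class $\mathcal C^{1,1}$, and relative compactness of the iterates. In addition, $f$ must be locally Lipschitz on its domain, and one tolerance must be raised to the usually unknown power $1/\theta$. Convergence of the iterates is not asserted, and better rates for $\theta<1/2$ are proposed there as a topic for future research.

Our main contribution is to find {\em exactly how much compactness of the data} makes these requirements unnecessary for almost every problem. Consider the objectives
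\begin{equation}\label{family}
f_b(u):=g_0(u)-h_0(u+b),\qquad b\in\HH,
\end{equation}
where $g_0$ is strongly convex, and $h_0$ is convex and Lipschitz on bounded sets for the norm $\|Q\cdot\|$ given by a positive compact operator $Q$. Both functions may be nonsmooth. If $Q$ is of {\em trace class}, we prove that for almost every $b$, with respect to the Gaussian measure with covariance $Q$, every bounded sequence of I-ADCA converges {\em in norm at a linear rate} (Theorem~\ref{main}). One null set serves all starting points, errors, and extrapolations. Conversely, if $Q$ is not of trace class, the assertion fails for {\em every} probability measure, even for exact DCA with $\mathcal C^{1,1}$ components (Theorem~\ref{sharp}).

The closest generic results known to us are of two kinds. Drusvyatskiy, Ioffe, and Lewis \cite{DIL} prove that critical points of semialgebraic problems in $\R^n$ are nondegenerate for almost all tilts and translations. In infinite dimensions, Smale's theorem \cite{Smale}, its measure-theoretic form \cite{BM}, and the Sard inequality on Wiener space \cite{UZ} assume continuous differentiability. A compactness threshold for the Sard property of polynomial maps into $\R^m$ appears in \cite{LRT}. The mapping that arises from \eqref{family} is only Lipschitz. In $\R^n$ the area formula handles such mappings. In Hilbert spaces they need not preserve null sets, and even a norm can be Fr\'echet nondifferentiable almost everywhere \cite{MM}; see also \cite{BG}. We overcome this by combining the entropy interpolation of Aishwarya and Li \cite{AL} with the contact-set method of Alexandrov, Bakelman, and Pucci \cite{CC}.

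Our second contribution concerns an individual problem with the PL property. Theorem~\ref{PL} yields the rates of \cite[Theorem~4.4]{K} without Lipschitz continuity of $f$ and without the power $1/\theta$. For $\theta<1/2$ it replaces linear convergence by the {\em sharp order} $2-2\theta$. Superlinear and finite convergence for such exponents were shown by Bento, Mordukhovich, Mota, and Nesterov \cite{BMMN} for descent methods in $\R^n$ with a relative error bound on exact subgradients at the iterates. I-ADCA need not satisfy such a bound.

Section~\ref{s2} lists the standard facts that we use, and Section~\ref{s3} recalls the algorithm. Section~\ref{s4} treats the PL case. The Sard theorem is proved in Section~\ref{s5} and applied in Section~\ref{s6}. Section~\ref{s7} establishes the necessity of the trace-class condition, and Section~\ref{s8} records open questions.

\section{Preliminaries}\label{s2}

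Throughout, $\HH$ is a real Hilbert space with closed unit ball $\B$, and $\Gamma(\HH)$ is the class of proper lower semicontinuous (l.s.c.) convex functions. For $\varphi\in\Gamma(\HH)$, we write $\varphi^*$ for the conjugate, $\sigma_\varphi$ for the modulus of strong convexity, and
$$
\partial_\ve\varphi(u):=\{v\mid\varphi(u)+\varphi^*(v)-\la v,u\ra\le\ve\},\qquad\partial\varphi:=\partial_0\varphi.
$$
The class $\mathcal C^{1,1}$ consists of functions with Lipschitz gradient. Besides Ekeland's variational principle, we use the following facts.

\begin{itemize}
\item[\bf(F1)] If $v\in\partial_\ve\varphi(u)$, then some point of $\gph\partial\varphi$ lies within distance $\sqrt{2\ve}$ of $(u,v)$. The proximal mapping $P=(I+\partial\varphi)^{-1}$ is the gradient of a convex function, and $P$ and $I-2P$ are nonexpansive. If $\sigma_\varphi\ge1$, then $\nabla\varphi^*$ is nonexpansive and $\frac12\|\cdot\|^2-\varphi^*$ is convex \cite{BC}.

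\item[\bf(F2)] A Lipschitz mapping between separable Hilbert spaces is G\^ateaux, and hence Hadamard, differentiable outside a Borel set that is null for every nondegenerate Gaussian measure \cite{Phelps}. A Lipschitz mapping defined on a subset has a Lipschitz extension to the whole space \cite{BC}.

\item[\bf(F3)] If $\chi\colon\R^n\to\R^n$ is Lipschitz and $\det\chi'=0$ a.e.\ on a measurable set $U$, then $\chi(U)$ is Lebesgue null \cite{Federer}.

\item[\bf(F4)] Let $F$ be a continuous mapping between Polish spaces and $N$ a Borel set. For any Borel probability measure $\mu$, the set $F(N)$ is $\mu$-measurable, and $\mu(F(N))$ is the supremum of $\mu(F(A))$ over compact $A\subset N$. For compact $A$, the mapping $F\colon A\to F(A)$ has a Borel right inverse \cite{Kechris}.

\item[\bf(F5)] The relative entropy $D(\nu|\nu')$ is jointly l.s.c.\ under weak convergence. It does not increase when the same Markov kernel is applied to both measures. If $\nu(A)=1$, then $D(\nu|\nu')\ge-\log\nu'(A)$, with equality for $\nu=\nu'(\cdot\,|A)$ \cite{DE}.
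\end{itemize}

\section{The Inexact Adaptive DC Algorithm}\label{s3}

Let $f=g-h$ with $g,h\in\Gamma(\HH)$. As in \cite{K}, we always suppose that $h$ is finite and bounded on bounded sets and that $\sigma:=\sigma_g+\sigma_h\in(0,\infty)$.

Given $u^k\in\dom f$, I-ADCA selects $w^k$ with $f(w^k)\le f(u^k)$, an $\ve_k$-subgradient $v^k$ of $h$ at $w^k$, and an $\ve_k$-minimizer $u^{k+1}$ of $g-\la v^k,\cdot\ra$. It reduces $\ve_k$ and repeats the last two choices until the final inequality below holds. With $d_k:=\|u^{k+1}-w^k\|$, the accepted iterates satisfy
\begin{equation}\label{run}
f(w^k)\le f(u^k),\qquad v^k\in\partial_{\ve_k}h(w^k)\cap\partial_{\ve_k}g(u^{k+1}),\qquad0<\ve_k\le\frac{\sigma}{32}d_k^2 .
\end{equation}
By \cite[Lemma~3.3]{K}, the inner loop is finite unless $w^k$ is {\em critical}, i.e., $\partial g(w^k)\cap\partial h(w^k)\ne\emptyset$. We therefore study infinite sequences satisfying \eqref{run}, and call them {\em runs}. A run is bounded, or relatively compact, if $\{u^k\}$ is.

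Introduce the nonnegative convex functions
$$
G_k:=g+g^*(v^k)-\la v^k,\cdot\ra,\qquad H_k:=h+h^*(v^k)-\la v^k,\cdot\ra,\qquad S_k:=G_k+H_k .
$$
Then $G_k(u^{k+1})\le\ve_k$ and $H_k(w^k)\le\ve_k$, while $f$ and $G_k-H_k$ differ by a constant. The next lemma is a convenient form of \cite[Lemma~3.4, Theorem~3.5, and Lemma~4.2(i)]{K}.

\begin{Lemma}\label{basic}
For every run and every $x\in\dom f$, we have
\begin{equation}\label{three}
\frac\sigma4\|x-u^{k+1}\|^2\le S_k(x)+S_k(u^{k+1})\le f(x)-f(u^{k+1})+2\ve_k+2H_k(x).
\end{equation}
If the run is bounded, then $f(u^k)$ decreases to some $\bar f\in\R$, and the numbers $\rho_k:=f(u^k)-\bar f>0$ satisfy
\begin{equation}\label{descent}
\frac\sigma8d_k^2\le f(w^k)-f(u^{k+1})\le\rho_k-\rho_{k+1},\qquad S_k(u^{k+1})\le2(\rho_k-\rho_{k+1}).
\end{equation}
Moreover, $d_k\to0$, the sequence $\{v^k\}$ is bounded, and each strong cluster point $\bar u$ of $\{u^k\}$ is critical with $f(\bar u)=\bar f$.
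\end{Lemma}

\begin{proof}
The first inequality in \eqref{three} follows by evaluating the nonnegative $\sigma$-strongly convex function $S_k$ at the midpoint. The middle expression equals $f(x)-f(u^{k+1})+2G_k(u^{k+1})+2H_k(x)$, which gives the second inequality.

Taking $x=w^k$ and using $4\ve_k\le\sigma d_k^2/8$, we obtain monotonicity and \eqref{descent}. Here $\bar f$ is finite because $g$ has an affine minorant, so that $f$ is bounded below on bounded sets. Hence $d_k\to0$, and $\|v^k\|\le\sup_{w^k+\B}h-h(w^k)+\ve_k$ is bounded.

Suppose that $u^{k+1}\to\bar u$ and $v^k\rightharpoonup\bar v$ along a subsequence. Passing to the limit in the $\ve_k$-subgradient inequalities gives $\bar v\in\partial g(\bar u)\cap\partial h(\bar u)$. The estimate $g(u^{k+1})\le g(\bar u)+\la v^k,u^{k+1}-\bar u\ra+\ve_k$ and lower semicontinuity yield $g(u^{k+1})\to g(\bar u)$. Since $h$ is continuous, $f(\bar u)=\bar f$.
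\end{proof}

\section{Convergence Rates under the Polyak-\L ojasiewicz Property}\label{s4}

In this section we impose the following local assumption, with a given $\theta\in[0,1)$.

\medskip
{\bf(B)} For each strong cluster point $\bar u$ of $\{u^k\}$, there are a neighborhood $U$ and numbers $C,\eta>0$ such that $g$ or $h$ is of class $\mathcal C^{1,1}$ on $U$, and
\begin{equation}\label{pl}
\big(f(u)-f(\bar u)\big)^\theta\le C\|p-p'\|
\end{equation}
whenever $u\in U$, $0<f(u)-f(\bar u)<\eta$, $p\in\partial g(u)$, and $p'\in\partial h(u)$.

\begin{Theorem}\label{PL}
Every relatively compact run satisfying {\rm(B)} has the following properties.

{\bf(i)} If $\theta\in(1/2,1)$, then $\rho_k=O\big(k^{-1/(2\theta-1)}\big)$.

{\bf(ii)} If $\theta=1/2$, then $\rho_{k+1}\le\tau\rho_k$ for some $\tau\in(0,1)$ and all $k$.

{\bf(iii)} If $\theta\in[0,1/2)$, then $\rho_{k+1}=O\big(\rho_k^{2-2\theta}\big)$.

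\noindent No such infinite run exists if $\theta<1/2$ and $g$ is of class $\mathcal C^{1,1}$ near a cluster point, or if $\theta=0$ and the subproblems are solved exactly.
\end{Theorem}

\begin{proof}
By relative compactness, it suffices to prove each one-step $O$-estimate along subsequences on which $u^{k+1}$, and hence $w^k$, converges to some $\bar u$. Fix such a subsequence. If a function $\Phi\ge0$ has an $L$-Lipschitz gradient on $x+t\B$, then a step of length $t$ against the gradient shows that
\begin{equation}\label{grad}
\|\nabla\Phi(x)\|\le\Phi(x)/t+Lt/2.
\end{equation}

{\bf Step 1:} {\em Put $\vartheta:=\max\{\theta,1/2\}$. If $0<t_k\to0$ and $S_k(u^{k+1})\le t_k^2$, then $\rho_{k+1}=O(t_k^{1/\vartheta})$.}
Let $x_k$ minimize $S_k+\frac12\|\cdot-u^{k+1}\|^2$. Then
$$
S_k(x_k)+\tfrac12\|x_k-u^{k+1}\|^2\le t_k^2,\qquad|f(x_k)-f(u^{k+1})|\le S_k(x_k)+S_k(u^{k+1})\le2t_k^2 .
$$
The sum rule provides $p_k\in\partial G_k(x_k)$ and $p_k'\in\partial H_k(x_k)$ with $p_k+p'_k=u^{k+1}-x_k$. One of these two vectors is $O(t_k)$ by \eqref{grad}, and therefore both are. Since $p_k-p'_k\in\partial g(x_k)-\partial h(x_k)$, inequality \eqref{pl} gives $\max\{f(x_k)-\bar f,0\}=O(t_k^{1/\vartheta})$. This proves the claim.

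By \eqref{descent} we may take $t_k^2=2(\rho_k-\rho_{k+1})$. Thus $\rho_{k+1}^{2\vartheta}\le C'(\rho_k-\rho_{k+1})$ for some $C'$ and all $k$, which proves (ii). For (i) we use the argument of \cite{AB}. The difference $\rho_{k+1}^{1-2\theta}-\rho_k^{1-2\theta}$ is at least $(2\theta-1)4^{-\theta}/C'$ if $\rho_k\le2\rho_{k+1}$, and at least $(2^{2\theta-1}-1)\rho_0^{1-2\theta}$ otherwise. Summation gives (i).

\smallskip
{\bf Step 2:} {\em If $\theta<1/2$, then $g$ is not of class $\mathcal C^{1,1}$ near $\bar u$.}
Otherwise, \eqref{grad} at $u^{k+1}$ with $t=d_k$ yields $\|\nabla G_k\|\le C_1d_k$ on $w^k+d_k\B$ for large $k$. Fix $\delta\in(0,1)$ with $C_1\delta\le\sigma/16$, and let $x_k$ minimize $H_k+\frac{\sigma}{32\delta^2}\|\cdot-w^k\|^2$. Then $H_k(x_k)\le H_k(w^k)$, $\|x_k-w^k\|\le\delta d_k$, and $\partial H_k(x_k)$ contains a vector of norm $O(d_k)$. By \eqref{descent},
$$
f(x_k)\ge f(w^k)-C_1\delta d_k^2\ge\bar f+\sigma d_k^2/16 .
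$$
Now \eqref{pl} at $x_k$ gives $d_k^{2\theta}=O(d_k)$, which contradicts $0<d_k\to0$.

\smallskip
{\bf Step 3:} {\em Proof of {\rm(iii)}.}
By Step~2, $\nabla h$ is $L$-Lipschitz near $\bar u$ for some $L$. For $x$ near $\bar u$ and large $k$, it follows that
\begin{equation}\label{Hk}
H_k(x)\le H_k(x)+H_k(2w^k-x)\le2\ve_k+L\|x-w^k\|^2 .
\end{equation}
Hence $S_k(u^{k+1})=O(d_k^2)$, and Step~1 gives $\rho_{k+1}=O(d_k^2)$. It remains to show that $d_k=O(\rho_k^{1-\theta})$.

Put $\Theta:=\max\{f-\bar f,0\}^{1-\theta}$ and $c:=(1-\theta)/(2C)$. Ekeland's principle gives a point $y_k$ that minimizes $\Theta+c\|\cdot-y_k\|$ and satisfies
$$
\Theta(y_k)+c\|y_k-w^k\|\le\Theta(w^k)\le\rho_k^{1-\theta}.
$$
Suppose that $f(y_k)>\bar f$, and set $s:=(f(y_k)-\bar f)^\theta/(2C)$. Then $f(y)\ge f(y_k)-(s+o(1))\|y-y_k\|$ as $y\to y_k$. By convexity, $y_k$ minimizes $g-\la\nabla h(y_k),\cdot\ra+s\|\cdot-y_k\|$. Hence $\dist(\nabla h(y_k);\partial g(y_k))\le s$, which contradicts \eqref{pl} for large $k$. Thus $f(y_k)\le\bar f$. Applying \eqref{three} and \eqref{Hk} at $y_k$, we get
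$$
\frac\sigma4\|y_k-u^{k+1}\|^2\le6\ve_k+2L\|y_k-w^k\|^2\le\frac{3\sigma}{16}d_k^2+2L\|y_k-w^k\|^2 .
$$
Consequently $d_k\le\frac{\sqrt3}2d_k+O(\|y_k-w^k\|)$, and so $d_k=O(\rho_k^{1-\theta})$.

Finally, for exact subproblems we have $0\in\partial G_k(u^{k+1})$, while $\nabla H_k(u^{k+1})\to0$ by \eqref{grad}. This contradicts \eqref{pl} at $u^{k+1}$ when $\theta=0$.
\end{proof}

\begin{Example}
The order in (iii) is attained. On $\R$, let $g(u)=|u|^p+u^2/2$ and $h(u)=u^2/2$, where $p=1/(1-\theta)\in[1,2)$. Then (B) holds at $0$. For small $u^0>0$, put $w^k=v^k=u^k$ and $u^{k+1}=(|u^k|^2/100)^{1/p}$. Since $g^*(v)=o(v^2)$ as $v\to0$, we have $G_k(u^{k+1})=(1/100+o(1))d_k^2$. Thus \eqref{run} holds, and $\rho_{k+1}=\rho_k^{2-2\theta}/100$.
\end{Example}

\begin{Remark}
Inequality \eqref{pl} is a one-sided form of the inequalities in \cite[Lemma~4.2(ii),(iii)]{K}, which define the exponent in \cite[Theorem~4.4]{K}. In this sense Theorem~\ref{PL} contains that result.

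When only $g$ is smooth, \eqref{pl} has to be assumed, as in \cite{AV}. It does not follow from the PL property at limiting stationary points. Indeed, let
$$
f(x,y)=\chi(y)e^{-1/x^2}+y^2-|y|,
$$
where $\chi$ is smooth, supported in $(-1/4,1/4)$, equal to a positive constant near $0$, and satisfies $|\chi'|\le1/4$. The limiting stationary points form the lines $|y|=1/2$, where the exponent is $1/2$. Take $g=M(x^2+y^2)$ and $h=g-f$ with $M$ large. Exact DCA then has runs on the line $y=0$ that converge to the origin, and there \eqref{pl} fails for every $\theta<1$.
\end{Remark}

\section{A Sard Theorem for Reflected Proximal Mappings}\label{s5}

From now on, $\HH$ is separable and infinite-dimensional with an orthonormal basis $\{e_j\}$, and $Qe_j=\lambda_je_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\lambda_j\to0$. In this section and the next, we assume that
$$
\operatorname{tr}Q=\sum_j\lambda_j<\infty .
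$$
Let $\mu$ be the centered Gaussian measure with covariance $Q$. Under $\mu$, the coordinates $z_j:=\la z,e_j\ra$ are independent with variances $\lambda_j$. Denote by $\Pi_n$ and $\Pi_n^\perp$ the projections onto $\HH_n:=\operatorname{span}\{e_1,\dots,e_n\}$ and $\HH_n^\perp$, and write $\mu=\mu_n\otimes\mu_n^\perp$ accordingly.

Our first lemma substitutes for the fact that nonexpansive mappings in $\R^n$ do not increase volume. Its first step adapts the proof of the entropic Kneser-Poulsen theorem of Aishwarya and Li \cite{AL}. The derivative formula used there is a form of the identity of Guo, Shamai, and Verd\'u \cite{GSV}.

\begin{Lemma}\label{volume}
Let $A\subset\HH$ be compact, and let $T\colon A\to\HH$ be nonexpansive. Suppose that $z-Tz\in sQ(\B)$ and $\|z+Tz\|\le2\delta$ for all $z\in A$. Then $\mu(T(A))\le e^{s\delta}\mu(A)$.
\end{Lemma}

\begin{proof}
We may assume that $\mu(T(A))>0$. Let $Y$ have the law $\mu(\cdot\,|T(A))$. By (F4), there is an $A$-valued random vector $X$ with $TX=Y$. Fix $n$ and $t>0$. Let $Z,Z'$ be independent standard Gaussian vectors in $\HH_n$, independent of $X$, and put
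$$
X_{n,t}:=\Pi_nX+\sqrt t\,Z,\qquad Y_{n,t}:=\Pi_nY+\sqrt t\,Z' .
$$
For a random vector with density $p$, write $\Ent:=-\int p\log p$.

\smallskip
{\bf Step 1:} {\em We have}
\begin{equation}\label{ent}
\Ent(Y_{n,t})-\Ent(X_{n,t})\le\frac1{2t}\E\|\Pi_n^\perp X\|^2 .
\end{equation}
For $a\in[0,1]$, set $W_a:=(\sqrt a\,\Pi_nX,\sqrt{1-a}\,\Pi_nY)$ and $O_a:=W_a+\sqrt t\,(Z,Z')$. Let $p_a$ be the density of $O_a$, and let $J(a):=\Ent(O_a)$. The left side of \eqref{ent} equals $J(0)-J(1)$.

Since $X$ and $Y$ are bounded, $J$ is continuous on $[0,1]$, and we may differentiate under the integral on $(0,1)$. Integrating by parts, and using $t\nabla\log p_a(O_a)=\E[W_a|O_a]-O_a$ together with the independence of the noise, we find
$$
J'(a)=-\E\la\nabla\log p_a(O_a),\dot W_a\ra=\frac1t\E\big\la W_a-\E[W_a|O_a],\dot W_a\big\ra=\frac{V(\Pi_nX)-V(\Pi_nY)}{2t},
$$
where $V(\xi):=\E\|\xi-\E[\xi|O_a]\|^2$. If $X'$ is a conditionally independent copy of $X$ given $O_a$, then
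$$
V(\Pi_nY)\le V(Y)=\tfrac12\E\|TX-TX'\|^2\le\tfrac12\E\|X-X'\|^2=V(X)\le V(\Pi_nX)+\E\|\Pi_n^\perp X\|^2 .
$$
Integration in $a$ proves \eqref{ent}.

\smallskip
{\bf Step 2:} {\em Passage to the Gaussian measure.}
Let $\mu_{n,t}$ be the centered Gaussian measure on $\HH_n$ with covariance $Q+tI$. Identifying random vectors with their laws, we have
$$
D(X_{n,t}|\mu_{n,t})-D(Y_{n,t}|\mu_{n,t})=\Ent(Y_{n,t})-\Ent(X_{n,t})+\E\sum_{j\le n}\frac{(X_j-Y_j)(X_j+Y_j)}{2(\lambda_j+t)} .
$$
The last sum is at most $\frac12\|Q^{-1}(X-Y)\|\,\|X+Y\|\le s\delta$. By (F5), $D(Y_{n,t}|\mu_{n,t})\le D(Y|\mu)=-\log\mu(T(A))$. Hence, for $m\le n$,
$$
D(X_{m,t}|\mu_{m,t})\le D(X_{n,t}|\mu_{n,t})\le s\delta-\log\mu(T(A))+\frac1{2t}\E\|\Pi_n^\perp X\|^2 .
$$
Let first $n\to\infty$ and then $t\downarrow0$. Using (F5) again, we obtain
$$
-\log\mu_m(\Pi_mA)\le D(\Pi_mX|\mu_m)\le s\delta-\log\mu(T(A)).
$$
As $A$ is compact, the cylinders $\Pi_m^{-1}(\Pi_mA)$ decrease to $A$. Letting $m\to\infty$ finishes the proof.
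\end{proof}

For the rest of this section, fix $r>0$ and $\psi\in\Gamma(\HH)$ with $\dom\psi\subset rQ(\B)$, and put
\begin{equation}\label{PF}
P:=(I+\partial\psi)^{-1},\qquad F:=I-2P .
\end{equation}
The range of $P$ lies in the compact set $rQ(\B)$. This alone gives no compactness of the {\em difference quotients} of $P$. The next lemma supplies it almost everywhere.

\begin{Lemma}\label{tail}
For every $\kappa>0$, the closed sets
$$
C_{n,\kappa}:=\big\{z\ \big|\ \|\Pi_n^\perp(Pz'-Pz)\|\le\kappa\|z'-z\|\ \text{ for all }z'\in\HH\big\}
$$
satisfy $\mu(C_{n,\kappa})\to1$ as $n\to\infty$.
\end{Lemma}

\begin{proof}
Write $P=\nabla\Psi$ with $\Psi$ convex. Then $|\Psi(z)-\Psi(z')|\le r\|Q(z-z')\|$, so $\Psi$ is weakly sequentially continuous. Put $\eta:=\kappa^2/2$ and $R_z(y):=\Psi(z+y)-\Psi(z)-\la Pz,y\ra\ge0$. Consider the closed set
$$
A_n:=\big\{z\ \big|\ R_z(y)\le\tfrac\eta2\|y\|^2\ \text{ for all }y\in\HH_n^\perp\big\}.
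$$
Let $z\in A_n$, $y\in\HH$, and $p:=P(z+y)-Pz=\nabla R_z(y)$. For $y':=\Pi_n^\perp p/\eta$, convexity gives
$$
\tfrac\eta2\|y'\|^2\ge R_z(y')\ge R_z(y)+\la p,y'-y\ra\ge\la p,y'\ra-\|y\|^2,
$$
that is, $\|\Pi_n^\perp p\|^2\le2\eta\|y\|^2$. Hence $A_n\subset C_{n,\kappa}$, and it is enough to estimate $\mu(A_n)$.

Fix $\xi\in\HH_n$. On $\HH_n^\perp$, define $\Phi(z):=\frac12\|z\|^2-\Psi(\xi+z)/\eta$ and $T:=\nabla\Phi$. With $s:=r/\eta$, we have $z-Tz\in sQ(\B\cap\HH_n^\perp)$. The section $A:=\{z\in\HH_n^\perp\mid\xi+z\in A_n\}$ consists exactly of the points at which the tangent hyperplane of $\Phi$ lies below $\Phi$. For each $x\in\HH_n^\perp$, the function $\Phi-\la x,\cdot\ra$ is coercive and weakly sequentially l.s.c., so it has a minimizer. Therefore $T(A)=\HH_n^\perp$.

We check that $T$ is nonexpansive on $A$. For $z,z'\in A$ and $y\in\HH_n^\perp$, the tangency at $z$ and the convexity of $\Psi$ give
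$$
\Phi(z)+\la Tz,y-z\ra\le\Phi(y)\le\Phi(z')+\la Tz',y-z'\ra+\tfrac12\|y-z'\|^2 .
$$
The choice $y=z'-(Tz'-Tz)$ yields $\frac12\|Tz'-Tz\|^2\le\Phi(z')-\Phi(z)-\la Tz,z'-z\ra$. Adding the same inequality with $z$ and $z'$ interchanged, we get $\|Tz'-Tz\|^2\le\la Tz'-Tz,z'-z\ra$.

Now fix $\delta>0$, and take $n$ so large that $s\lambda_{n+1}\le2\delta$. Let $B\subset\delta\B\cap\HH_n^\perp$ be compact. The set $A':=A\cap T^{-1}(B)$ is closed and contained in $B+sQ(\B)$, so it is compact. Moreover, $T(A')=B$ and $\|z+Tz\|\le4\delta$ on $A'$. Lemma~\ref{volume}, applied in $\HH_n^\perp$, gives $\mu_n^\perp(A)\ge e^{-2s\delta}\mu_n^\perp(B)$. Taking the supremum over $B$, using Chebyshev's inequality, and integrating in $\xi$, we arrive at
$$
\mu(A_n)\ge e^{-2s\delta}\Big(1-\delta^{-2}\sum_{j>n}\lambda_j\Big).
$$
Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{Theorem}\label{sard}
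For the mapping $F$ in \eqref{PF}, let
$$
\Sigma:=\Big\{z\in\HH\ \Big|\ \liminf_{z'\to z}\frac{\|Fz'-Fz\|}{\|z'-z\|}=0\Big\}.
$$
Then $\mu(F(\Sigma))=0$.
\end{Theorem}

\begin{proof}
The set $\Sigma$ is Borel, since its complement is the union of the closed sets
\begin{equation}\label{Em}
E_m:=\big\{z\ \big|\ \|z'-z\|\le m\|Fz'-Fz\|\ \text{ whenever }\|z'-z\|<1/m\big\},\qquad m\in\N .
\end{equation}
By (F2) and Lemma~\ref{tail}, there is a Borel set $\mathcal D\subset\bigcap_m\bigcup_nC_{n,1/m}$ of full measure at whose points $F$ is Hadamard differentiable. By Lemma~\ref{volume}, $F$ maps compact null sets to null sets. Hence $\mu(F(\HH\setminus\mathcal D))=0$ by (F4). It remains to prove, for each $n$, that the image of $\Sigma_n:=\Sigma\cap\mathcal D\cap C_{n,1/4}$ is null.

We first show that $F'(z)$ has a nontrivial kernel for $z\in\Sigma\cap\mathcal D$. Choose $t_i\downarrow0$ and unit vectors $y^i$ with $(F(z+t_iy^i)-Fz)/t_i\to0$. Then
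$$
y^i=2\big(P(z+t_iy^i)-Pz\big)/t_i+o(1).
$$
For every $m$ there is thus an index $l$ with $\limsup_i\|\Pi_l^\perp y^i\|\le2/m$. Hence $\{y^i\}$ is relatively compact, and any cluster point is a unit vector in $\ker F'(z)$.

Next we reduce to finite dimensions, in the spirit of \cite{Smale}. Fix $c\in\HH_n^\perp$, and put $M:=\{z\in\Sigma_n\mid\Pi_n^\perp Fz=c\}$. For $z,z'\in M$,
$$
\|\Pi_n^\perp(z'-z)\|=2\|\Pi_n^\perp(Pz'-Pz)\|\le\tfrac12\|z'-z\|,
$$
so that $\|z'-z\|\le2\|\Pi_n(z'-z)\|$. In the same way, for $z\in M$,
\begin{equation}\label{cone}
\Pi_n^\perp F'(z)y=0\quad\Longrightarrow\quad\|y\|\le2\|\Pi_ny\|.
\end{equation}
By (F2), there is a Lipschitz mapping $\zeta\colon\HH_n\to\HH$ with $\Pi_n\zeta=I$ such that $M=\zeta(U)$, where $U:=\Pi_nM$ is measurable. Set $\chi:=\Pi_nF\circ\zeta$.

Almost every $\xi\in U$ is a density point of $U$ at which $\zeta$ is differentiable. Fix such a point, and put $z:=\zeta(\xi)$. Since $\Pi_n^\perp F\circ\zeta$ is constant on $U$, the chain rule gives $\Pi_n^\perp F'(z)\zeta'(\xi)=0$. Take $0\ne y\in\ker F'(z)$. Applying \eqref{cone} to $y$ and to $y-\zeta'(\xi)\Pi_ny$, we find that $\Pi_ny\ne0$ and $y=\zeta'(\xi)\Pi_ny$. Thus $\chi'(\xi)\Pi_ny=0$, and $\det\chi'(\xi)=0$.

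By (F3), $\chi(U)$ is Lebesgue null. This set is the section of $F(\Sigma_n)$ over $c$. Since $F(\Sigma_n)$ is measurable, Fubini's theorem gives $\mu(F(\Sigma_n))=0$.
\end{proof}

\section{Linear Convergence without Smoothness, Compactness of the Iterates, or the Polyak-\L ojasiewicz Property}\label{s6}

We first isolate the properties of the two subdifferential graphs that force linear convergence.

\begin{Definition}
Let $\mathcal Z:=\gph\partial g\cap\gph\partial h$. We call $(g,h)$ a {\em Morse pair} if the following conditions hold.

{\bf(M1)} Every bounded sequence $\{\beta_k\}\subset\gph\partial h$ with $\dist(\beta_k;\gph\partial g)\to0$ has a strongly convergent subsequence.

{\bf(M2)} For each $\bar\beta\in\mathcal Z$ there is $\kappa>0$ such that $\|\beta-\bar\beta\|\le\kappa\dist(\beta;\gph\partial g)$ for all $\beta\in\gph\partial h$ near $\bar\beta$.

{\bf(M3)} The function $(u,v)\mapsto g(u)-h(u)$ is one-to-one on $\mathcal Z$.
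\end{Definition}

Condition (M3) is needed because $w^k$ may lie far from $u^k$.

\begin{Lemma}\label{linear}
Let $(g,h)$ be a Morse pair. For every bounded run, there are $(\bar u,\bar v)\in\mathcal Z$ and $\tau\in(0,1)$ such that
\begin{equation}\label{rate}
\rho_{k+1}\le\tau\rho_k\ \text{ for large }k,\qquad\|u^k-\bar u\|+\|w^k-\bar u\|+\|v^k-\bar v\|=O(\tau^{k/2}).
\end{equation}
The factor $\tau$ depends on the run only through $(\bar u,\bar v)$.
\end{Lemma}

\begin{proof}
Put $\omega_k:=(u^{k+1},v^k)$ and $c:=1+\sqrt\sigma/2$. By (F1) and \eqref{run}, there are $\beta_k\in\gph\partial h$ with
$$
\|\beta_k-\omega_k\|\le cd_k,\qquad\dist(\beta_k;\gph\partial g)\le cd_k .
$$
Lemma~\ref{basic} and (M1) show that $\{\omega_k\}$ is relatively compact. Its cluster points belong to $\mathcal Z$, and they all have the objective value $\bar f$. By (M3), $\omega_k$ converges to a single point $\bar\beta=(\bar u,\bar v)$. Condition (M2) now gives $\|\omega_k-\bar\beta\|\le(1+\kappa)cd_k$ for large $k$. Since $v^k\in\partial_{\ve_k}g(u^{k+1})$ and $\bar v\in\partial h(\bar u)$,
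$$
\rho_{k+1}\le\ve_k+\la v^k-\bar v,u^{k+1}-\bar u\ra\le Cd_k^2\le\frac{8C}\sigma(\rho_k-\rho_{k+1}),
$$
where $C:=\sigma/32+(1+\kappa)^2c^2$. This is the first estimate, with $\tau:=8C/(8C+\sigma)$. The second follows from $d_k^2\le8\rho_k/\sigma$.
\end{proof}

The assumptions of our main result concern only the data in \eqref{family}.

\medskip
{\bf(C1)} The function $g_0\in\Gamma(\HH)$ is strongly convex.

{\bf(C2)} The function $h_0\colon\HH\to\R$ is convex, and for every $R>0$ there is $r_R>0$ such that
$$
|h_0(u)-h_0(u')|\le r_R\|Q(u-u')\|\quad\text{for all }u,u'\in R\B .
$$

\begin{Theorem}\label{main}
Let $Q$ be of trace class, and let {\rm(C1)} and {\rm(C2)} hold. Then there is a $\mu$-null set $N\subset\HH$ with the following property. Let $b\notin N$, and consider any decomposition $f_b=g-h$ of the form
$$
g=g_0+q,\qquad h=h_0(\cdot+b)+q,\qquad q\in\mathcal C^{1,1},
$$
with $g,h$ convex and $\sigma_g+\sigma_h>0$, for instance the one with $q=0$. Then:

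{\bf(i)} The pair $(g,h)$ is a Morse pair, and each bounded set contains finitely many critical points.

{\bf(ii)} Every bounded run of I-ADCA converges strongly to a critical point, with the linear rates \eqref{rate}.

{\bf(iii)} If $h_0$ is globally Lipschitz or $\dom g_0$ is bounded, then every run is bounded.
\end{Theorem}

\begin{proof}
Under either condition in (iii), the sublevel sets of $f_b$ are bounded, which proves (iii). For a Morse pair, the part of $\mathcal Z$ lying over a closed ball is compact by (M1) and discrete by (M2), hence finite. In view of Lemma~\ref{linear}, it remains to verify (M1)--(M3) for almost every $b$.

\smallskip
{\bf Step 1:} {\em Reductions.}
Adding $q$ to both components transforms both graphs by the bi-Lipschitz bijection $(u,v)\mapsto(u,v+\nabla q(u))$, and this preserves (M1)--(M3). Multiplying both components by a positive constant also preserves them. We may thus assume that $q=0$ and $\sigma_{g_0}\ge1$.

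For $R\in\N$, the convex function
$$
u\mapsto\inf_{y\in R\B}\big\{h_0(y)+r_R\|Q(u-y)\|\big\}
$$
agrees with $h_0$ on $R\B$ and is globally $r_R$-Lipschitz for $\|Q\cdot\|$. A violation of one of (M1)--(M3) involves only a bounded part of $\gph\partial h$. It would therefore persist after replacing $h_0$ by this function with $R$ large. Taking a countable union of null sets, we may assume that (C2) holds on all of $\HH$ with one constant $r$. Since $r\|Q\cdot\|$ is the support function of the compact convex set $rQ(\B)$, we then have $\dom h_0^*\subset rQ(\B)$.

\smallskip
{\bf Step 2:} {\em Conditions {\rm(M1)} and {\rm(M2)}.}
By (F1), the function
$$
\psi:=h_0^*+\tfrac12\|\cdot\|^2-g_0^*
$$
belongs to $\Gamma(\HH)$, and $\dom\psi\subset rQ(\B)$. Define $P$ and $F$ by \eqref{PF}; they do not depend on $b$. The equality $v=Pz$ is equivalent to $z-2v+\nabla g_0^*(v)\in\partial h_0^*(v)$. Consequently, the Minty-type parametrization
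$$
\Lambda z:=\big(Fz-b+\nabla g_0^*(Pz),\,Pz\big)
$$
is a bi-Lipschitz bijection of $\HH$ onto $\gph\partial h$, with inverse $(u,v)\mapsto u+b+2v-\nabla g_0^*(v)$. Since $\gph\partial g=\{(\nabla g_0^*(v),v)\mid v\in\HH\}$, we have
\begin{equation}\label{resid}
\|Fz-b\|\le\sqrt2\,\dist(\Lambda z;\gph\partial g),\qquad\mathcal Z=\Lambda\big(F^{-1}(b)\big).
\end{equation}
If $Fz^k\to b$, then $z^k=Fz^k+2Pz^k$ has a convergent subsequence. Thus (M1) holds for every $b$. By \eqref{resid}, condition (M2) holds whenever $b\notin F(\Sigma)$. By Theorem~\ref{sard}, this is the case for almost every $b$.

\smallskip
{\bf Step 3:} {\em Condition {\rm(M3)}.}
Put $\phi:=h_0^*-g_0^*$ and $\mathcal V(z):=\phi(Pz)-\la Fz,Pz\ra$. If $Fz=b$, then Fenchel's equality shows that $\mathcal V(z)$ is the value of $f_b$ at the first component of $\Lambda z$. The inclusion $Fz+Pz\in\partial\psi(Pz)$ gives
$$
\phi(Pz')-\phi(Pz)\ge\la Fz,Pz'-Pz\ra-\tfrac12\|Pz'-Pz\|^2\quad\text{for all }z,z'\in\HH .
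$$
Combining this with the same inequality for the pair $(z',z)$, we obtain
\begin{equation}\label{value}
\big|\mathcal V(z')-\mathcal V(z)+\la Pz,Fz'-Fz\ra\big|\le\tfrac32\|z'-z\|^2 .
\end{equation}

Write each set $E_m$ from \eqref{Em} as a countable union of closed sets of diameter less than $1/m$. This gives closed sets $W_i$, $i\in\N$, that cover $\HH\setminus\Sigma$ and on each of which $F$ is bi-Lipschitz. Each $F(W_i)$ is closed. Let $\zeta_i\colon F(W_i)\to W_i$ be the Lipschitz inverse, and define the Borel sets
$$
N_{ilj}:=\big\{b\in F(W_i)\cap F(W_l)\ \big|\ \mathcal V(\zeta_ib)=\mathcal V(\zeta_lb),\ \la P\zeta_ib-P\zeta_lb,e_j\ra\ne0\big\}.
$$
If both $b$ and $b+te_j$ lie in $N_{ilj}$, then \eqref{value} yields $|t\la P\zeta_ib-P\zeta_lb,e_j\ra|\le C_{il}t^2$. Hence $N_{ilj}$ meets each line parallel to $e_j$ in a set of isolated points. By Fubini's theorem, $\mu(N_{ilj})=0$.

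Let $b$ lie outside $F(\Sigma)$ and outside all the sets $N_{ilj}$. If $z,z'\in F^{-1}(b)$ and $\mathcal V(z)=\mathcal V(z')$, then $Pz=Pz'$, and so $z=b+2Pz=z'$. This is (M3).
\end{proof}

\begin{Remark}
Replacing $Q$ by $tQ$ with $t>0$ preserves (C2), so the random translation can be made arbitrarily small in mean square. The null set cannot be omitted. For $g_0(u)=\frac12\|u\|^2+u_1^4$, $h_0(u)=\frac12u_1^2$, and $b=0$, exact DCA started at $e_1$ converges sublinearly.
\end{Remark}

\begin{Example}
Let $h_0=\varphi\circ K$, where $K$ is any trace-class operator and $\varphi$ is convex and bounded on bounded sets. Then (C2) holds with $Q=(K^*K)^{1/2}$, modified on $\ker K$ so as to be injective and of trace class.

For instance, on $L^2(\Omega)$ with $\Omega$ bounded, $K$ may be the Dirichlet heat semigroup at a positive time. The function $g_0$ may be the convex part of the elliptic control problem in \cite[Section~5]{K}, including the $L^1$ cost and the pointwise bounds. For almost every $b$, all runs then converge linearly in $L^2(\Omega)$, although neither component need be differentiable.
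\end{Example}

For a smooth $h$, a compactness condition on the curvature of $f$ is enough, and the perturbation becomes a linear tilt.

\begin{Corollary}
Let $h$ be of class $\mathcal C^{1,1}$, and suppose that $f+\|K\cdot\|^2$ is strongly convex for some compact linear operator $K$. Then there is a nondegenerate Gaussian measure such that, for almost every $a\in\HH$, every bounded run for the pair $(g,h+\la a,\cdot\ra)$ satisfies \eqref{rate}.
\end{Corollary}

\begin{proof}
We have $\|Ku\|^2\le2\|K\Pi_n^\perp\|^2\|u\|^2+2\|K\|^2\lambda_n^{-1}\la Qu,u\ra$ and $\|K\Pi_n^\perp\|\to0$. Hence, for large $M$, the functions $h_0:=\frac M2\la Q\cdot,\cdot\ra$ and $g_0:=f+h_0$ satisfy (C1) and (C2). With $q:=h-h_0$, we get $g_0+q=g$, while $h_0(\cdot+b)+q$ differs from $h+\la MQb,\cdot\ra$ by a constant. Apply Theorem~\ref{main} and put $a=MQb$.
\end{proof}

\section{Necessity of the Trace-Class Condition}\label{s7}

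We now let $Q$ be compact with $\sum_j\lambda_j=\infty$. In this case no measure, Gaussian or otherwise, can take the place of $\mu$ in Theorem~\ref{main}.

\begin{Theorem}\label{sharp}
Let $\operatorname{tr}Q=\infty$, let $\nu$ be any Borel probability measure on $\HH$, and put $g_0:=\frac12\|\cdot\|^2$. There is a convex function $h_0\in\mathcal C^{1,1}$, globally Lipschitz for $\|Q\cdot\|$, such that $\nu$-almost every $b$ has the following property. For every sequence of positive numbers $a_k\to0$, the pair $(g_0,h_0(\cdot+b))$ has a relatively compact run, with exact steps and $w^k=u^k$, for which
$$
\limsup_{k\to\infty}\rho_k/a_k=\infty .
$$
\end{Theorem}

\begin{proof}
Put $L_j:=\lambda_1+\dots+\lambda_j$, $s_j:=(\lambda_j/L_j)^{1/2}\le1$, and $\delta_j:=s_j^3$. By the Abel-Dini theorem on divergent series,
\begin{equation}\label{series}
\sum_js_j^2=\infty,\qquad\sum_j(\delta_j/\lambda_j)^2=\sum_j\lambda_j/L_j^3<\infty .
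\end{equation}
Let $c_j$ be independent random variables, uniform on $[-2s_j,2s_j]$, and set
$$
\mathcal J(b):=\{j\mid|c_j-b_j|\le\delta_j/8\}.
$$
Fix $b\in\HH$. If $|b_j|\le s_j$, then $j\in\mathcal J(b)$ with probability $s_j^2/16$. The sum of $s_j^2$ over the other indices is at most $\|b\|^2$. By \eqref{series} and the second Borel-Cantelli lemma, $\mathcal J(b)$ is almost surely infinite. Fubini's theorem lets us fix $\{c_j\}$ so that $\mathcal J(b)$ is infinite for $\nu$-almost every $b$.

Let $\pi_j$ be the projection of $\R$ onto $[-\delta_j,\delta_j]$, and define
$$
h_0(u):=\sum_j\int_0^{u_j}\pi_j\big(2(t-c_j)\big)\,dt .
$$
This function is convex and has a $2$-Lipschitz gradient. It satisfies $|h_0(u)-h_0(u')|\le\sum_j\delta_j|u_j-u_j'|$, so it is Lipschitz for $\|Q\cdot\|$ by \eqref{series}. With $m_j:=2(c_j-b_j)$, exact DCA reads
$$
u_j^{k+1}=\pi_j(2u_j^k-m_j),\qquad j\in\N .
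$$

Suppose that $\mathcal J(b)$ is infinite. For $j\in\mathcal J(b)$, we have $|m_j|\le\delta_j/4$. For these $j$, choose $k_j\ge j$ with $a_{k_j}\le\delta_j^2/j$, and set $u_j^0:=m_j+2^{-k_j}\delta_j/4$. Set $u_j^0:=0$ for the other indices. All iterates lie in the compact set $\prod_j[-\delta_j,\delta_j]$. By induction,
$$
u_j^k=m_j+2^{k-k_j}\delta_j/4\qquad\text{for }j\in\mathcal J(b)\text{ and }0\le k\le k_j+1 .
$$
Thus $d_k>0$ for every $k$, and \eqref{run} holds with sufficiently small tolerances. Moreover, $d_{k_j}\ge\delta_j/4$. Now \eqref{descent} gives $\rho_{k_j}\ge\delta_j^2/128\ge ja_{k_j}/128$ for all $j\in\mathcal J(b)$.
\end{proof}

These runs are relatively compact, and both components are smooth. By Theorem~\ref{PL}, it is therefore the PL inequality that fails, for every $\theta<1$ and $\nu$-almost every $b$.

\section{Concluding Remarks and Future Research}\label{s8}

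Theorems~\ref{main} and~\ref{sharp} give a characterization. There is a probability measure under which, for all data satisfying (C1) and (C2), almost every translation makes all bounded runs of I-ADCA converge linearly {\em if and only if} $Q$ is of trace class. For a fixed problem with the PL property, Theorem~\ref{PL} shows that the algorithm adapts to the exponent without knowing it, and it gives the exact worst-case order for lower exponents.

Two questions are not settled here. First, the function $\beta\|\cdot\|_{L^2}$ in the $L^{1-2}$ control problem of \cite{K} satisfies (C2) for no compact $Q$. Theorem~\ref{main} therefore does not cover that problem, and an analysis of it would have to use further structure. Second, when both components are nonsmooth, we perturb by translations. We do not know whether linear tilts alone suffice in that case in infinite dimensions.

\end{document}
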